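# Routes Matter: A Cube-Root Law for Hierarchical Federated Learning in Vehicular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of hierarchical federated learning (HFL) with moving vehicles describe mobility by a matrix of handover rates. We ask how vehicles should drive once those rates are fixed. For smooth, strongly convex losses, we reduce the steady-state error to a functional of the routes. On every network with a symmetric, positive semidefinite handover matrix, the usual Markov model is within a factor of two of the *worst* value of this functional. We then find its best value, up to constants, on the ring and on the square grid, for every cloud period and learning rate at which handovers matter. With $N$ edge servers, rare cloud aggregation and a small learning rate, the network factor in the squared error drops from $N^3$ to $N$ on the ring, and from $N$ to $N^{1/3}$ on the grid. The grid optimum is attained by driving along lines of golden-ratio slope. No two-way traffic that ignores the data and obeys the same limit on handover rates does better.

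**Index Terms.** Hierarchical federated learning, mobility, route design, lower bounds, Diophantine approximation.

## I. Introduction

In HFL, vehicles train locally, edge servers average the models in their cells, and a cloud server occasionally averages all the models. Chen et al. [1] showed that mobility can help this procedure, because vehicles carry heterogeneous data between cells. They model each vehicle by a Markov chain with transition matrix $Q$ and express the benefit through an eigenvalue of $Q$. On a ring road, they relate $Q$ to vehicle speed by measuring the sojourn probability.

Handover counts do not determine the routes, however. Two fleets can send the same number of vehicles across every cell boundary in every epoch, while one wanders and the other keeps its heading. The edge models are then mixed in exactly the same way, but the data move differently. This leads to our question: *among all traffic patterns with given handover rates, which is best for learning, and how good is it?*

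Our contributions are as follows.

- We identify a functional of the routes, the *wake energy*, that determines the steady-state error for every smooth, strongly convex task, up to factors of the condition number.
- We show that, on every network with a symmetric, positive semidefinite handover matrix, Markov mobility has at least half the largest wake energy compatible with that matrix.
- We determine the least wake energy on the ring and the grid, and give explicit optimal routes. They use no information about the data, no extra handovers and no change to the training algorithm. The bounds are also tight for the loss of the cloud model.

Section II reviews earlier work and Section III gives the model. Section IV states the main results, Section V examines their scope, and Section VI concludes. The longer proofs are in the appendices.

## II. Related Work

Markov mobility in HFL is analyzed in [1], [2], and random static grouping in [3]. In decentralized learning, where the data stay at the nodes, the heterogeneity term in the rate of [4] scales as the inverse square of the spectral gap. The recent refinement [5] brings the full spectrum into the noise term and keeps this dependence in the heterogeneity term. Bounds that see only a transition or mixing matrix cannot distinguish the traffic patterns compared here.

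Route design has been considered in other architectures. In [6], model transporters are routed to shorten their round trips. Jahani et al. [7] prove convergence of decentralized learning with mobile clients under a connectivity condition, and evaluate data-aware trajectories experimentally. Sarwate and Dimakis [8] study how mobility patterns change the averaging time of gossip. To our knowledge, no earlier work gives a lower bound on the HFL error over all routes, or routes that attain such a bound.

The idea that persistent motion beats diffusion is due to the literature on lifted Markov chains [9], [10], and it was applied to averaging in [11]. There the averaged quantity itself has momentum. In HFL, every edge aggregation erases that momentum, so the models still diffuse and only the data move persistently. Our exponents come from this mismatch.

Several of our tools have precedents. Comparing the iterates with a trajectory built from gradients at the optimum follows the analysis of random reshuffling [12]. The piecewise quadratic loss in Theorem 3 is a device from lower bounds for local SGD [13]. Counting small divisors of a quadratic irrational is classical in discrepancy theory [14], and the equidistribution of curves is studied in [15]. Our route problem can be read as moving a heater so as to keep a temperature uniform. The placement of steady sources in a given flow is optimized in [16].

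## III. HFL with Prescribed Handover Rates

### A. Training Procedure

There are $N$ cells and $M=nN\ge2$ vehicles with datasets of equal size. Vehicle $m$ has loss $f_m$, and $F=M^{-1}\sum_m f_m$ has minimizer $w^*$. We study the Mob-HierFAVG algorithm of [1] with exact gradients, as in the analysis there.

Time $t$ counts edge epochs. In each epoch, vehicle $m$ makes $\tau_l$ gradient steps, that is, it applies
$$\Phi_m=(\mathrm{id}-\eta\nabla f_m)^{\circ\tau_l}.$$
Its model is then replaced by the average over the cell that it now occupies. If $\tau_e$ divides $t$, the average is taken over all vehicles instead. We allow $2\le\tau_e\le\infty$, where $\tau_e=\infty$ means that there is no cloud aggregation. Stacking the $M$ models gives
$$w_t=P_t\,\Phi(w_{t-1}),$$
where $P_t$ is the averaging matrix of epoch $t$. The mean $\bar w_t$ of the models is the virtual cloud model of [1].

### B. Data Distribution

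A *traffic* is a possibly random family of routes $X_1,\dots,X_M$, where $X_i(t)$ is a cell. Vehicle $\sigma(i)$ drives route $i$, and we index models by routes. The losses can be arbitrarily heterogeneous. We take $\sigma$ to be a uniform permutation independent of the traffic, so that the routes carry no information about the data. This corresponds to the local non-i.i.d. case of [1]. Proposition 2 treats arbitrary initial placements.

### C. Mobility Model

A traffic is *balanced* if every cell always contains $n$ routes. Its *handover matrices*
$$Q_t(x,y)=\tfrac1n\,\#\{i:X_i(t-1)=x,\ X_i(t)=y\}$$
are then doubly stochastic. Constant occupancies and exact flows are also the idealization behind the label dynamics in [1]. Proposition 3 removes it for large fleets.

Let $Q$ be doubly stochastic with $nQ$ integral. In the *memoryless traffic*, the vehicles in each cell $x$ are split uniformly at random in each epoch, with $nQ(x,y)$ of them sent to $y$. Each route is then a Markov chain with matrix $Q$.

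Our road networks are $\mathbb Z_L^d$, with $N=L^d$. The case $d=1$ is the ring and $d=2$ is the periodic grid. Fix an integer $r\ge2$, the mean number of epochs per handover, and let $2dr$ divide $n$. The reference matrix is
$$Q(x,x)=1-\frac1r,\qquad Q(x,y)=\frac1{2dr}\quad\text{for adjacent }x,y. \tag{1}$$
For $d=1$, this is the ring matrix of [1] with sojourn probability $1-1/r$.

Our lower bounds cover a larger class. A balanced traffic is *two-way* if each $Q_t$ is symmetric, moves vehicles only between adjacent cells, and has diagonal entries at least $1-1/r$. These matrices may vary in space and time.

## IV. Convergence Analysis

Throughout, $c$ and $C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

### A. Convergence of HFL under general traffic

**Assumption 1.** Each $f_m$ is $\mu$-strongly convex and $\beta$-smooth, and $0<\eta\le1/\beta$.

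Put $\kappa=\beta/\mu$ and $\rho=(1-\eta\mu)^{\tau_l}$. Let $w^\dagger$ be the fixed point of the contraction $M^{-1}\sum_m\Phi_m$. It is the limit of training with a cloud aggregation in every epoch, and it does not depend on the traffic. Define the heterogeneity and the steady-state error by
$$G^2=\frac1M\sum_m|\Phi_m(w^\dagger)-w^\dagger|^2,\qquad \mathcal E=\limsup_{t\to\infty}\|e_t\|_2^2 .$$
Here $e_{i,t}=w_{i,t}-w^\dagger$ and $\|z\|_p=(\mathbb E\,M^{-1}\sum_i|z_i|^p)^{1/p}$. If $\tau_l=1$, then $w^\dagger=w^*$ and $G=\eta\delta$, where $\delta^2=M^{-1}\sum_m|\nabla f_m(w^*)|^2$.

**Definition 1.** In a balanced traffic, the *wake* of route $i$ is the row vector $u_{i,t}\in\mathbb R^N$ that is zero at $t=0$ and at cloud aggregations, and otherwise satisfies
$$u_{i,t}=\rho\,u_{i,t-1}Q_t+\mathbf 1_{X_i(t)}-\tfrac1N\mathbf 1 .$$
The *wake energy* is
$$W_t=\mathbb E\,\frac1M\sum_{i,x}u_{i,t}(x)^2,\qquad W=\limsup_{t\to\infty}W_t .$$

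The wake records how much each edge model over-represents the data of one vehicle.

**Proposition 1.** Under Assumption 1, every balanced traffic satisfies
$$\|e_t\|_2\le\rho^t\|e_0\|_2+\kappa G\sqrt{\tfrac2n\sup\nolimits_sW_s} \tag{2}$$
and
$$\frac{G^2W}{\kappa^2n}\le\mathcal E\le\frac{2\kappa^2G^2W}{n}. \tag{3}$$

*Proof.* See Appendix A. ∎

Both sides of (3) hold for every task, so it remains to compare routes by their wake energy. We begin with the Markov model.

**Theorem 1.** Let $Q$ be any symmetric stochastic matrix with nonnegative eigenvalues and $nQ$ integral. Every balanced traffic with $Q_t\equiv Q$ satisfies $W_t\le2W_t^{\rm mem}$ for all $t$, where $W_t^{\rm mem}$ is the wake energy of the memoryless traffic.

*Proof.* Let $a$ be the number of epochs since the last cloud aggregation, or since time $0$ if there has been none. Take a unit eigenvector $\psi\perp\mathbf 1$ with eigenvalue $\lambda$, and put $z=\rho\lambda$. Then
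$$\langle u_{i,t},\psi\rangle=\sum_{s=0}^{a-1}z^s\psi(X_i(t-s)). \tag{4}$$
At every time, the mean of $\psi(X_i)^2$ over $i$ is $1/N$. By Minkowski's inequality, the mean square of (4) is at most $N^{-1}(\sum_{s<a}z^s)^2$.

For the memoryless traffic, since $\lambda\ge z$, the mean square is
$$\frac1N\sum_{s,s'<a}z^{s+s'}\lambda^{|s-s'|}\ \ge\ \frac1N\sum_{j<a}(2j+1)z^{2j}.$$
Applying $2z^{2j+1}\le z^{2j}+z^{2j+2}$ to the odd powers gives
$$\Big(\sum_{s<a}z^s\Big)^2\le\sum_{l=0}^{2a-2}(l+1)z^l\le2\sum_{j<a}(2j+1)z^{2j}.$$
Summing over an orthonormal eigenbasis of $\mathbf 1^\perp$ completes the proof. ∎

A Markov chain fitted to such handover rates is therefore almost the most pessimistic description of the traffic.

### B. Optimal routes on the ring and the grid

**Definition 2.** Let $\alpha=(\sqrt5-1)/2$, and put
$$Z_j=j\quad(d=1),\qquad Z_j=\big(\lfloor j\alpha\rfloor,\ j-\lfloor j\alpha\rfloor\big)\quad(d=2).$$
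The *straight traffic* consists of $n/(2dr)$ copies of each route
$$X(t)=x+UZ_{\lfloor(t+b)/r\rfloor}\pmod L. \tag{5}$$
Here $x$ ranges over the cells and $b$ over $\{0,\dots,r-1\}$. The map $U$ ranges over $\pm1$ if $d=1$, and over the four rotations by multiples of $90^\circ$ if $d=2$.

For each pair $(U,b)$, the routes (5) occupy each cell once. In each epoch exactly one value of $b$ moves, and its step runs through all $2d$ unit vectors as $U$ varies. Hence the straight traffic is balanced, and *its handover matrix is exactly (1) in every epoch*. For $r=2$, eight vehicles per cell suffice on the grid.

Define the memory of the algorithm, in epochs and in handovers, by
$$h=\min\Big\{\tau_e-1,\frac1{1-\rho}\Big\},\qquad H=\frac hr .$$
Handovers matter when $H\ge1$. Let $\Psi_\nu=r^2\min\{H,N^{1/\nu}\}^{2-\nu}$, and put $\Psi_{\rm mem}=\Psi_{d/2}$ and $\Psi_{\rm opt}=\Psi_{(d+1)/2}$. Explicitly:

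| Network | $\Psi_{\rm mem}/r^2$ | $\Psi_{\rm opt}/r^2$ |
|---|---|---|
| Ring | $\min\{H^{3/2},N^3\}$ | $\min\{H,N\}$ |
| Grid | $\min\{H,N\}$ | $\min\{H^{1/2},N^{1/3}\}$ |

**Theorem 2.** Let $d\in\{1,2\}$, $N\ge32$ and $H\ge1$.

1. Every two-way traffic has $W\ge c\,\Psi_{\rm opt}$.
2. The straight traffic has $\sup_tW_t\le C\,\Psi_{\rm opt}$.
3. The memoryless traffic with matrix (1) has $W\asymp\sup_tW_t\asymp\Psi_{\rm mem}$.

*Proof.* See Appendix B. ∎

When $H\ge N^{2/d}$, the optimal network factor is the cube root of the memoryless one on both networks.

The exponents have a geometric meaning. During $q$ handovers, the influence of a vehicle diffuses a distance $\sqrt q$ from its route. A random walker thus reaches about $q^{d/2}$ cells, and no route reaches more than a tube of about $q^{(d+1)/2}$ cells. The golden slope keeps this tube from overlapping itself until it covers a constant fraction of the grid.

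Proposition 1 and Theorem 2 concern the edge models. Averaging them cannot increase the error, so for $\tau_l=1$ the straight traffic gives
$$\limsup_t\ \mathbb E\,F(\bar w_t)-F(w^*)\le C\beta\kappa^2\,\frac{\eta^2\delta^2\,\Psi_{\rm opt}}n .$$
One might hope that this averaging cancels most of the error. In general it does not.

**Theorem 3.** Let $\tau_l=1$ and $\kappa>1$, with the other parameters as in Theorem 2. For every $\delta$ there are scalar losses satisfying Assumption 1 such that every two-way traffic has
$$\limsup_t\ \mathbb E\,F(\bar w_t)-F(w^*)\ \ge\ c\,\mu\Big(\frac{\kappa-1}{\kappa(\kappa+1)}\Big)^2\,\frac{\eta^2\delta^2\,\Psi_{\rm opt}}n .$$
For the memoryless traffic, the same bound holds with $\Psi_{\rm mem}$.

*Proof.* See Appendix C. ∎

## V. Discussion

We keep Assumption 1 and the hypotheses of Theorem 2.

*1) Impact of initial data distribution.* In the edge non-i.i.d. case, the data are correlated with the starting cells. A warm-up period removes the effect of this correlation.

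**Proposition 2.** There is a finite $T_0$, depending only on $d,N,r,n$, with the following property. From any initial placement of $n$ vehicles per cell, memoryless driving for $T_0$ epochs followed by the straight traffic gives $\mathcal E\le C\kappa^2G^2\Psi_{\rm opt}/n$.

*Proof.* See Appendix D. ∎

Our lower bounds hold on average over $\sigma$, and hence for some $\sigma$. So $\Psi_{\rm opt}$ is also the minimax order over initial placements.

*2) Impact of the number of vehicles.* Large fleets need no coordination.

**Proposition 3.** Let the $M$ routes be independent. Suppose that either each is drawn uniformly from (5), or each is a stationary Markov chain with matrix (1). Let $W$ be the wake energy of the straight or the memoryless traffic, respectively. For all $n$ above a threshold depending only on $d,N,r,\rho,\tau_e$,
$$\frac{G^2W}{2\kappa^2n}\le\mathcal E\le\frac{2\kappa^2G^2W}{n}.$$

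*Proof.* See Appendix D. ∎

*3) Impact of learning rate and aggregation periods.* Take $\tau_l=1$ and $\tau_e=\infty$. For small $\varepsilon$, choose $\eta$ so that the last term of (2) is at most $\varepsilon/2$. The straight traffic then reaches $\|e_t\|_2\le\varepsilon$ within
$$O\Big(\frac{\kappa\,\delta\,r\,N^{\zeta}}{\mu\,\varepsilon\sqrt n}\,\log\frac{\|e_0\|_2}{\varepsilon}\Big)$$
epochs, with $\zeta=1/2$ on the ring and $\zeta=1/6$ on the grid. The memoryless exponents are $3/2$ and $1/2$. For fixed $\kappa$, (3) shows that these learning rates cannot be increased by more than a constant factor.

For small $\eta$, memoryless traffic can match the cloud-free error of the straight traffic only with a cloud period of $O(rN^{2/3})$ on the ring, or $O(rN^{1/3})$ on the grid.

*4) Impact of direction.* Persistence alone is not enough on the grid. If a route stays in one row, then the Fourier mode $(0,1)$ is constant along it, and (4) has no cancellation. When $H\ge N$, this mode alone contributes $c\,r^2N$. Driving straight along the streets is therefore of the same order as a random walk.

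## VI. Conclusion

Handover rates leave the error of mobile HFL undetermined by a polynomial factor in the size of the network. Markov mobility lies at the bad end of this range. Counter-rotating traffic on the ring and golden-slope traffic on the grid lie at the good end, where the network factor is reduced to its cube root.

These results are analytical, and they concern strongly convex losses, exact gradients and constant learning rates. We have not quantified the warm-up time or the fleet size in Propositions 2 and 3. Grids of one-way streets, whose net circulation also stirs the models, are outside our lower bound and remain open.

## Appendix A: Proof of Proposition 1

Let $\rho_1=1-\eta\mu$ and $\chi=\mathrm{id}-\eta\nabla f_m$. The map $\chi$ is $\rho_1$-Lipschitz, so $\Phi_m$ is $\rho$-Lipschitz. The map $\chi-\rho_1\mathrm{id}=-\eta\nabla(f_m-\mu|\cdot|^2/2)$ is $\eta(\beta-\mu)$-Lipschitz. The identity
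$$\Phi_m-\rho\,\mathrm{id}=\sum_{j<\tau_l}\rho_1^{\tau_l-1-j}(\chi-\rho_1\mathrm{id})\circ\chi^{\circ j}$$
shows that $\Phi_m-\rho\,\mathrm{id}$ has Lipschitz constant at most
$$\tau_l\rho_1^{\tau_l-1}\eta(\beta-\mu)\le(\kappa-1)(1-\rho).$$

Put $g_i=\Phi_{\sigma(i)}(w^\dagger)-w^\dagger$, so that $\sum_ig_i=0$. Define $\mathcal R$ by $\Phi(w^\dagger+e)=w^\dagger+g+\rho e+\mathcal R(e)$. Then $|\mathcal R(e)_i|\le(\kappa-1)(1-\rho)|e_i|$. Let
$$y_0=0,\qquad y_t=P_t(\rho y_{t-1}+g),\qquad\Delta_t=e_t-y_t .$$
We can write $\Delta_t$ in two ways:
$$\begin{aligned}\Delta_t&=P_t\big[\rho\Delta_{t-1}+\mathcal R(e_{t-1})\big]\\&=P_t\big[\Phi(w^\dagger+e_{t-1})-\Phi(w^\dagger+y_{t-1})+\mathcal R(y_{t-1})\big].\end{aligned}$$
Averaging contracts $\|\cdot\|_p$. Hence, for $p\in\{1,2\}$,
$$\|\Delta_t\|_p\le\rho\|\Delta_{t-1}\|_p+(\kappa-1)(1-\rho)\min\{\|e_{t-1}\|_p,\|y_{t-1}\|_p\}. \tag{6}$$
All these sequences are bounded, because $\rho<1$. Iterating (6) gives
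$$\begin{gathered}\|e_t\|_2\le\rho^t\|e_0\|_2+\kappa\max_{s\le t}\|y_s\|_2,\\ \kappa^{-2}\limsup_t\|y_t\|_2^2\le\mathcal E\le\kappa^2\limsup_t\|y_t\|_2^2 .\end{gathered} \tag{7}$$
So far, the traffic and the assignment could be arbitrary.

In a balanced traffic, induction shows that the common value of $y_t$ in cell $x$ is
$$y_t(x)=\frac1n\sum_ig_i\,u_{i,t}(x),\qquad\text{where }\sum_iu_{i,t}(x)=0. \tag{8}$$
For uniform $\sigma$, we have $\mathbb E|g_i|^2=G^2$, and $\mathbb E\langle g_i,g_j\rangle=-G^2/(M-1)$ for $i\ne j$. Therefore
$$\mathbb E\Big|\sum_ib_ig_i\Big|^2=\frac{MG^2}{M-1}\sum_ib_i^2\qquad\text{whenever }\sum_ib_i=0. \tag{9}$$
It follows that $\|y_t\|_2^2=\frac M{M-1}\,G^2W_t/n$. Together with (7), this proves (2) and (3). ∎

## Appendix B: Proof of Theorem 2

### 1) Upper bounds

Index the Fourier modes by integer vectors $k\in(-L/2,L/2]^d$, and let $|k|$ denote the maximum norm. The eigenvalues of (1) lie in $[0,1]$ and satisfy
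$$1-\lambda_k=\frac1{dr}\sum_{j=1}^d\Big(1-\cos\frac{2\pi k_j}L\Big)\ge\frac{4|k|^2}{rL^2}.$$
With $a$ as in (4), Parseval's identity for the wake of one route reads
$$\sum_xu_t(x)^2=\frac1N\sum_{k\ne0}|\hat u_k|^2,\qquad \hat u_k=\sum_{s<a}(\rho\lambda_k)^s e^{2\pi\mathrm i\,k\cdot X(t-s)/L}.$$
Group the modes into shells $K\le|k|<2K$, where $K=1,2,4,\dots$ and $K\le L/2$. A shell has at most $CK^d$ modes, and each of them satisfies
$$\sum_{s<a}(\rho\lambda_k)^s\le rB_K,\qquad B_K=\min\{H,L^2/K^2\}. \tag{10}$$
Every route therefore has energy at most
$$\frac{Cr^2}N\sum_KK^dB_K^2\le Cr^2\min\{H,L^2\}^{2-d/2}.$$
This is the upper bound in part 3.

Now take a route (5). By symmetry, assume $x=0$ and $U=I$. Before reduction modulo $L$, it stays within distance $3$ of the line $tv/r$, where $v=1$ if $d=1$ and $v=(\alpha,1-\alpha)$ if $d=2$. By (10), replacing the route by this line changes $\hat u_k$ by at most $Cr(K/L)B_K$.

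Put $\theta_k=k\cdot v$ and $\omega=2\pi\theta_k/(rL)$, so that $|\omega|\le\pi/2$. Along the line, $\hat u_k$ is a geometric sum with ratio $\rho\lambda_ke^{-\mathrm i\omega}$, and
$$|1-\rho\lambda_ke^{-\mathrm i\omega}|\ge|\sin\omega|\ge\frac{4|\theta_k|}{rL}.$$
Consequently,
$$|\hat u_k|\le r\min\{B_K,L/|\theta_k|\}+Cr(K/L)B_K. \tag{11}$$

*The ring.* Here $\theta_k=k$, so (11) is at most $Cr\min\{H,L/K\}$. The energy is at most
$$Cr^2\sum_K\min\{H^2K/L,\ L/K\}\le Cr^2\min\{H,N\}.$$

*The grid.* For any nonzero $k\in\mathbb Z^2$, write $\theta_k=m_1+\alpha m_2$, with $m_1=k_2$ and $m_2=k_1-k_2$. Let $\alpha'=-(\sqrt5+1)/2$. The product
$$(m_1+\alpha m_2)(m_1+\alpha'm_2)=m_1^2-m_1m_2-m_2^2$$
is a nonzero integer, and its second factor has absolute value at most $5|k|$. Thus $|\theta_k|\ge1/(5|k|)$.

Applying this to differences shows that, within a shell, the values $\theta_k$ are at distance at least $1/(20K)$ from each other and from $0$. Hence
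$$\begin{aligned}\frac1{L^2}\sum_{K\le|k|<2K}\min\Big\{B_K,\frac L{|\theta_k|}\Big\}^2&\le\frac2{L^2}\sum_{j\ge1}\min\Big\{B_K,\frac{20LK}j\Big\}^2\\&\le C\min\Big\{K^2,\frac{B_KK}L\Big\}.\end{aligned}$$
Apart from the factor $r^2$, the last term of (11) contributes at most $C(K^2B_K/L^2)^2$ per shell. This obeys the same bound, since $K^2B_K/L^2\le1$ and $K\le L$. The energy is therefore at most
$$Cr^2\sum_K\min\Big\{K^2,\frac{HK}L,\frac LK\Big\}\le Cr^2\min\{L^{2/3},\sqrt H\}.$$
In the last step we keep either the first and third entries or the second and third, and sum the geometric series on each side of their crossing point. Since $L^{2/3}=N^{1/3}$, part 2 follows.

### 2) Lower bounds

We first show that two-way traffic can only diffuse the models. Let $\operatorname{dist}$ be the Euclidean distance on $\mathbb Z_L^d$.

**Lemma 1.** Any $s$ handover matrices of a two-way traffic satisfy
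$$\frac1N\sum_{x,y}(Q_1\cdots Q_s)(x,y)\operatorname{dist}(x,y)^2\le\frac{5s}r .$$

*Proof.* Let $\phi_0(x)=\frac L{2\pi}(e^{2\pi\mathrm ix_j/L})_{j\le d}\in\mathbb R^{2d}$. Then
$$\tfrac2\pi\operatorname{dist}(x,y)\le|\phi_0(x)-\phi_0(y)|\le\operatorname{dist}(x,y).$$
Use the inner product that averages over cells. Put $\phi_j=Q_j\phi_{j-1}$ and $\mathcal D_j(f,f')=\langle f,(I-Q_j)f'\rangle$.

The rate limit gives $\mathcal D_j(\phi_0,\phi_0)\le1/(2r)$. Diagonal dominance gives $0\preceq Q_j\preceq I$, so
$$\mathcal D_j(\phi_{j-1},\phi_{j-1})\le\|\phi_{j-1}\|^2-\|\phi_j\|^2 .$$
Let $D=\langle\phi_0,\phi_0-\phi_s\rangle=\sum_j\mathcal D_j(\phi_0,\phi_{j-1})$. By Cauchy–Schwarz,
$$D^2\le\frac s{2r}\big(\|\phi_0\|^2-\|\phi_s\|^2\big)\le\frac s{2r}\cdot2D ,$$
so $D\le s/r$. Finally, symmetry and double stochasticity give
$$2D=\frac1N\sum_{x,y}(Q_1\cdots Q_s)(x,y)\,|\phi_0(x)-\phi_0(y)|^2,$$
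and $\pi^2/2<5$. ∎

Appendix C needs a lower bound on a smaller quantity than $W$, namely
$$\Lambda_t=\mathbb E\,\frac1N\sum_x\Big(\frac1n\sum_iu_{i,t}(x)^2\Big)^{1/2},\qquad\Lambda=\liminf_{t\to\infty}\frac1t\sum_{s\le t}\Lambda_s .$$
By Jensen's inequality, $\Lambda_t^2\le W_t$, and so $\Lambda^2\le W$. The next lemma therefore completes the proof of Theorem 2.

**Lemma 2.** Every two-way traffic has $\Lambda^2\ge c\,\Psi_{\rm opt}$. The memoryless traffic has $\Lambda^2\ge c\,\Psi_{\rm mem}$.

*Proof.* Let $\nu=(d+1)/2$ in the first case and $\nu=d/2$ in the second. For a small absolute constant $c_0\le1$, set
$$T=1+\Big\lfloor\min\Big\{\frac{h-1}2,\ c_0rN^{1/\nu}\Big\}\Big\rfloor,\qquad q=\frac{T-1}r,\qquad\ell=\lfloor13\sqrt q\rfloor .$$
Call $t$ *admissible* if $(t,t+T]$ contains no cloud aggregation. Since $T\le\tau_e/2$, the admissible times have density at least $1/2$. Since $T\le1/(1-\rho)$, Bernoulli's inequality gives $S:=\sum_{s<T}\rho^s\ge T/2$.

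*Step 1: isolating one window.* For admissible $t$,
$$u_{i,t+T}-\rho^Tu_{i,t}Q_{t+1}\cdots Q_{t+T}=S\big(p_i-\tfrac1N\mathbf 1\big),$$
where
$$p_i=\frac1S\sum_{s<T}\rho^s\,\mathbf 1_{X_i(t+T-s)}Q_{t+T-s+1}\cdots Q_{t+T}.$$
Each $p_i$ is a probability vector, and $\sum_ip_i(x)=n$ for every $x$. The expression defining $\Lambda_t$ is a norm of the array $(u_{i,t}(x))$. Multiplication on the right by a doubly stochastic matrix does not increase this norm. Hence
$$\Lambda_t+\Lambda_{t+T}\ge\frac T2\,\mathbb E\,\frac1N\sum_x\Big(\frac1n\sum_i\big(p_i(x)-\tfrac1N\big)^2\Big)^{1/2}. \tag{12}$$

*Step 2: locating the mass.* In the first case, let $\mathcal A_i$ be the set of cells within maximum-norm distance $\ell$ of $\{X_i(t+1),\dots,X_i(t+T)\}$. Each handover adds at most $(2\ell+1)^{d-1}$ cells, and the routes make at most $q$ handovers on average between these times. The mean size of $\mathcal A_i$ is thus at most
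$$A=(2\ell+1)^{d-1}(2\ell+1+q).$$
By Lemma 1 and Markov's inequality, the mean mass of $p_i$ outside $\mathcal A_i$ is at most $5q/(\ell+1)^2\le1/8$.

In the memoryless case, let $\mathcal A_i$ be the ball of radius $\ell$ about $X_i(t+T)$, and put $A=(2\ell+1)^d$. Lemma 1 now also bounds the mean squared displacement of the routes. The expected mean mass outside $\mathcal A_i$ is then at most $20q/(\ell+1)^2\le1/8$.

In both cases, $A\le2$ if $q<1/169$, and $A\le Cq^\nu\le Cc_0^\nu N$ otherwise. As $N\ge32$, we can fix $c_0$ so that $A\le N/16$.

*Step 3: viewing the window from one cell.* Choose a cell $x$ uniformly, and let $\mathcal B=\{i:x\in\mathcal A_i\}$. By Step 2,
$$\mathbb E|\mathcal B|\le An,\qquad\mathbb E\sum_{i\notin\mathcal B}p_i(x)\le\frac n8 .$$
With probability at least $1/2$, both $|\mathcal B|\le4An$ and $\sum_{i\in\mathcal B}p_i(x)\ge n/2$ hold. On this event $\sum_{i\in\mathcal B}(p_i(x)-1/N)\ge n/4$, and Cauchy–Schwarz gives
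$$\frac1n\sum_i\big(p_i(x)-\tfrac1N\big)^2\ge\frac1{64A}.$$
By (12), $\Lambda_t+\Lambda_{t+T}\ge T/(32\sqrt A)$. Averaging over admissible $t$ yields $\Lambda\ge T/(128\sqrt A)$.

Finally, put $q_*=\min\{H,N^{1/\nu}\}\ge1$. Then $T\ge c\,rq_*$. Also $q\le q_*$, so $A\le Cq_*^\nu$. Hence $\Lambda^2\ge c\,r^2q_*^{2-\nu}=c\,\Psi_\nu$. ∎

## Appendix C: Proof of Theorem 3

The number $M$ is even. Let $\xi_m=\delta$ for half of the vehicles and $\xi_m=-\delta$ for the others, and set
$$f_m(w)=\frac\mu2w^2+\frac{\beta-\mu}2\max\{w,0\}^2-\xi_mw .$$
Then $w^*=w^\dagger=0$ and $g_i=\eta\xi_{\sigma(i)}$. Aggregation preserves the mean, and $\max\{w,0\}=(|w|+w)/2$. Therefore
$$\mathbb E\bar w_t=\rho\,\mathbb E\bar w_{t-1}-\frac{(\kappa-1)(1-\rho)}2\big(\|e_{t-1}\|_1+\mathbb E\bar w_{t-1}\big).$$
Write $\langle\cdot\rangle$ for the limit of time averages along a subsequence on which all the averages below converge. The last display, and (6) with $p=1$, give
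$$-\langle\mathbb E\bar w\rangle=\frac{\kappa-1}{\kappa+1}\langle\|e\|_1\rangle,\qquad\langle\|y\|_1\rangle\le\kappa\langle\|e\|_1\rangle. \tag{13}$$

It remains to bound $\|y_t\|_1$ from below. Let $\sum_ib_i=0$ and $Y=\sum_ib_ig_i$. By (9), $\mathbb EY^2\ge\eta^2\delta^2|b|^2$.

The signs of the $g_i$ can be generated by choosing a uniform perfect matching and giving each pair opposite signs, independently across pairs. Conditioning on the matching gives
$$\mathbb EY^4\le3\eta^4\delta^4\,\mathbb E\Big(\sum_{\text{pairs }\{i,j\}}(b_i-b_j)^2\Big)^2\le12\,\eta^4\delta^4|b|^4 .$$
By Hölder's inequality, for $b\neq0$ and $\delta>0$,
$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{\eta\delta|b|}{\sqrt{12}},$$
and the resulting bound is trivial otherwise. Applying it to (8), conditionally on the traffic, gives $\|y_t\|_1\ge\eta\delta\Lambda_t/\sqrt{12n}$. By (13),
$$\limsup_t\mathbb E|\bar w_t|\ge\frac{\kappa-1}{\kappa(\kappa+1)}\cdot\frac{\eta\delta\Lambda}{\sqrt{12n}} .$$
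Since $F(w)-F(w^*)\ge\mu w^2/2$, Lemma 2 completes the proof. ∎

## Appendix D: Proofs of Propositions 2 and 3

*Proposition 2.* Give each cell $n$ slots. Let $\iota$ be an involution that exchanges $nQ(x,y)$ slots between each pair of adjacent cells $x,y$ and fixes the other slots. Let $\Gamma$ be the group of permutations within cells. A memoryless epoch applies a uniform element of $\Gamma$, followed by $\iota$.

Pairs of epochs thus form a random walk on the symmetric group $S_M$, and the support of its step contains $\Gamma\cup\iota\Gamma\iota$. Each cell has a slot fixed by $\iota$, so $\iota\Gamma\iota$ contains a transposition between any two adjacent cells. The support therefore generates $S_M$, and it contains the identity. Hence the walk converges to the uniform law.

Choose an even $T_0$ at which each permutation has probability at most $2/M!$. At time $T_0$, attach the slots of each cell, by a fixed bijection, to the straight routes in that cell. The resulting assignment has density at most $2$ with respect to the uniform one. The contribution of the first $T_0$ epochs to $y_t$ decays like $\rho^{t-T_0}$. So $\limsup_t\|y_t\|_2^2$ is at most twice its value under the uniform assignment. Now apply (7) and Theorem 2. ∎

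*Proposition 3.* Let $J=M^{-1}\mathbf 1\mathbf 1^{\mathsf T}$, and let $a$ be as in (4). Then $y_t=\mathsf B_tg$, where
$$\mathsf B_t=\sum_{s<a}\rho^sP_t\cdots P_{t-s}(I-J).$$
By (9), $\|y_t\|_2^2=G^2\,\mathbb E\|\mathsf B_t\|_F^2/(M-1)$.

Each matrix product in $\mathsf B_t$ is a contraction of rank at most $N$. Thus $\|\mathsf B_t\|_F\le\sqrt N/(1-\rho)$, and dropping the terms $s\ge s_0$ changes $\mathsf B_t$ by at most $\sqrt N\rho^{s_0}/(1-\rho)$ in Frobenius norm. The same truncation changes a wake by at most $\rho^{s_0}/(1-\rho)$. It therefore suffices to treat sums truncated at a fixed $s_0$.

By Chebyshev's inequality, with probability $1-o(1)$ as $n\to\infty$, uniformly in $t$, all flows in the last $s_0$ epochs equal $nQ(x,y)+O(n^{2/3})$. Let $n_t(x)$ denote the occupancies and $\hat Q_t$ the empirical transition matrices. On this event,
$$\|\mathsf B_t\|_F^2=\sum_{i,x}\frac1{n_t(x)}\Big(\sum_s\rho^s\Big[(\hat Q_{t-s+1}\cdots\hat Q_t)(X_i(t-s),x)-\frac{n_t(x)}M\Big]\Big)^2 .$$
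This equals $n^{-1}\sum_{i,x}u_{i,t}(x)^2+o(1)$, where the wakes are computed with $Q$.

A uniformly chosen route has the same law as in the corresponding balanced traffic. Hence $n\|y_t\|_2^2=G^2(W_t+o(1))$, uniformly in $t$. Since $W>0$ does not depend on $n$, (7) gives the claim. ∎
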